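# Slow adaptation in populations of integrate-and-fire neurons: When the population average can replace the individual currents

Claude

*Autonomous unpublished manuscript*

## Abstract

Fokker-Planck and spike rate models of adaptive integrate-and-fire networks commonly let every neuron feel the population-averaged adaptation current instead of its own. The usual justification is that adaptation is slow. We determine exactly for which neurons slowness suffices under all inputs and for all times. We consider neurons driven by white noise, with a finite spike voltage $V_s$, a reset $V_r$, no refractory period, and any smooth current-voltage relation that is asymptotically ohmic at low voltages. The adaptation time constant $\tau_w$ grows while the subthreshold conductance $a$ and the product $b\tau_w$ stay fixed, where $b$ is the spike-triggered increment.

The approximation is valid in two cases. In the first, $a=0$ and lowering the voltage by $V_s-V_r$ never lowers the intrinsic inward current. In the second, the neuron is the leaky integrate-and-fire model with membrane time constant $\tau_m$, and $b\tau_w\ge a\tau_m(V_s-V_r)$. In both cases, adaptation currents with a common initial value stay within $O(\tau_w^{-1/2})$ of the Fokker-Planck value in root mean square. The bound is uniform in time, over mean inputs of any size and speed, and over bounded noise intensities.

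For every other adaptive neuron in this class there is a bounded periodic input, with weak but fixed noise, under which identical neurons started in a suitable common state split into two groups within a time $O(\tau_w\log\tau_w)$. This includes the adaptive exponential model with its usual spike voltage, for any nonzero adaptation. When subthreshold adaptation dominates and noise is weak, the leaky and exponential models fail already at constant input, for which we give an explicit condition.

## Author summary

A neuron that has been active builds up a slow current that makes it less excitable. Models of large networks usually track only the average of this current over a population. We ask when this simplification can be trusted whatever input the population receives. For a broad class of model neurons we find a complete answer. It depends on whether a neuron that narrowly misses a spike can go on to accumulate more adaptation than an identical neuron that fires. If it cannot, the simplification stays accurate for all times. If it can, some input makes adaptation amplify small differences between neurons until the population separates into groups, however slow the adaptation is. The widely used adaptive exponential neuron is of the second kind, so its population models need to be checked for the input at hand. For constant and periodic inputs we provide such a check.

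## Introduction

Two-variable integrate-and-fire neurons, such as the adaptive exponential (aEIF) model [2], combine a fast membrane voltage with a slow adaptation current. Their population density lives on a two-dimensional state space. Tractable descriptions therefore usually begin by replacing the individual adaptation currents with their population average. This step is called the adiabatic approximation, or the first order moment closure. It underlies one-dimensional Fokker-Planck models [3–5] and neural mass models with adaptation [6,7].

Augustin et al. [1] derived four low-dimensional spike rate models from this approximation and tested them with strong, rapidly changing inputs. Their work poses a question that a steady-state analysis cannot settle. A population model meant for use inside a larger network receives inputs that are not known in advance, and it is run for many adaptation time constants. Is slow adaptation enough to justify the approximation under these conditions?

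Their results give hints in both directions. Accuracy declined little when adaptation was made faster at fixed $b\tau_w$ (their Fig. 3). On the other hand, the steady-state mean voltage, which drives subthreshold adaptation, can decrease with the input (their Fig. 6). Voltages below the reset also affect the population dynamics, where they produce a separate class of eigenvalues.

Here we answer the question by a classification. Under either of two explicit conditions on the neuron we prove an error bound that depends neither on the mean input nor on the elapsed time. If neither condition holds, we construct an input for which the error does not vanish as adaptation becomes slow. The dependence of adaptation on the voltage and the voltage range below the reset are the two sources of this failure.

All statements are given in Sect. Results, which can be read on its own. The proofs are in Sect. Methods.

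## Results

### Model reduction

We divide currents and conductances by the membrane capacitance and measure voltage from the adaptation reversal potential. In the diffusion and mean-field description of [1], a neuron with its own adaptation current obeys

$$dV=\big(f(V)+\mu(t)-w\big)\,dt+\sigma(t)\,dB-L\,dN, \tag{1}$$

$$dw=\varepsilon\,(dR-w\,dt),\qquad R(t)=a\int_0^tV\,ds+\beta N(t). \tag{2}$$

Here $B$ is a Brownian motion, $N$ counts the times at which $V(t-)=V_s$, and $L=V_s-V_r>0$. The input moments $\mu,\sigma$ are deterministic. We write $\varepsilon=1/\tau_w$ and $\beta=b\tau_w$, and call $R$ the *adaptation drive*. Slow adaptation means $\varepsilon\to0$ with $a,\beta\ge0$ fixed and not both zero. The initial state is square integrable and independent of $B$, with $V(0)<V_s$.

Throughout, $f$ is continuously differentiable on $(-\infty,V_s]$ and

$$f'(V)\to-g\quad\text{as }V\to-\infty,\qquad g=1/\tau_m\in(0,\infty).$$

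This covers the leaky model, $f(V)=g(E_L-V)$, and the exponential model,

$$f(V)=g(E_L-V)+g\Delta_Te^{(V-V_T)/\Delta_T}.$$

It also covers a quadratic model that is continued linearly below some voltage on its decreasing branch.

The adiabatic approximation is the system

$$d\bar V=\big(f(\bar V)+\mu-\bar w\big)\,dt+\sigma\,dB-L\,d\bar N,\qquad d\bar w=\varepsilon\,(d\,\mathbb E\bar R-\bar w\,dt), \tag{3}$$

where $\bar V(0)=V(0)$, $\bar w(0)=\mathbb Ew(0)$, and $\bar R$ is the drive of $\bar V$. The current $\bar w$ is deterministic. Eq. (3) is the probabilistic form of the Fokker-Planck model of [1], with the vanishing refractory period used there.

### Validity for arbitrary input

The two conditions on the neuron are:

- **(C1)** $a=0$, and $f(V)\le f(V-L)$ for all $V\le V_s$.
- **(C2)** $f$ is affine, and $\beta\ge aL/g$.

For convex $f$, the inequality in (C1) reduces to $f(V_s)\le f(V_r)$. In physical units, the inequality in (C2) reads $b\tau_w\ge a\tau_m(V_s-V_r)$. We write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

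**Theorem 1.** *Assume (C1) or (C2). There is $\varepsilon_0>0$, depending only on $f,V_r,V_s,a,\beta$, and a constant $C$, depending also on $\sigma_1$ and $\operatorname{Var}V(0)$, with the following property. For every $\varepsilon\le\varepsilon_0$, every locally integrable $\mu$, every measurable $\sigma$ with values in $[0,\sigma_1]$ and every solution of Eq. (3),*

$$\|w(t)-\bar w(t)\|_2\le 2e^{-\varepsilon t}\|w(0)-\mathbb Ew(0)\|_2+C\sqrt\varepsilon\qquad\text{for all }t\ge0. \tag{4}$$

The mean input need not be bounded, slow or stationary, and the noise may vanish. The theorem therefore also covers strongly synchronized populations.

The proof compares $V$ and $\bar V$ along the same noise path. Whenever $w>\bar w$, the true neuron receives less net input than its approximation. Under (C1) or (C2), its adaptation drive can then gain only a limited lead, however long this lasts.

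With bounded input and nonvanishing noise, the spike rate is accurate on short time scales as well.

**Corollary 2.** *In the setting of Theorem 1, suppose that $|\mu|\le M$, $\sigma\ge\sigma_0>0$ and $w(0)$ is deterministic. Then*

$$\big|\mathbb E[N(t+h)-N(t)]-\mathbb E[\bar N(t+h)-\bar N(t)]\big|\le C\sqrt\varepsilon\qquad(t\ge0,\ 0\le h\le1),$$

*where $C$ now also depends on $M$, $\sigma_0$ and the initial second moments.*

### A criterion for a given input

Now let the neuron be arbitrary. Let $\mu$ be bounded and $T$-periodic, and let $\sigma>0$ be constant. Freeze the adaptation current in Eq. (1) at a value $u$, and define

$$A(u)=\lim_{t\to\infty}\frac{\mathbb ER(t)}t,\qquad G(u)=A(u)-u. \tag{5}$$

The limit exists and does not depend on the initial voltage (see Methods). For constant input, $G(u)=H(\mu-u)-\mu$, where

$$H(x)=x+a\langle V\rangle_\infty(x,\sigma)+\beta\,r_\infty(x,\sigma). \tag{6}$$

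The steady-state mean voltage $\langle V\rangle_\infty$ and spike rate $r_\infty$ are the two quantities that all reduced models of [1] already store in look-up tables.

**Theorem 3.** *Fix such an input and the law of $V(0)$, and let $w(0)$ be deterministic.*

*(i) If $G$ is strictly decreasing, then $\sup_{t\ge0}\mathbb E|w(t)-\bar w(t)|\to0$ as $\varepsilon\to0$, for each fixed $w(0)$.*

*(ii) Suppose $G(u)<G(u')$ for some $u<u'$. After a suitable constant is added to $\mu$, there are $u_*$, $c>0$ and times $t_\varepsilon=O(\tau_w\log\tau_w)$ such that the following holds for all small $\varepsilon$. If $|w(0)-u_*|\le\sqrt\varepsilon$, then*

$$\mathbb P\big(w(t_\varepsilon)\ge u_*+c\big)\ge c\qquad\text{and}\qquad\mathbb P\big(w(t_\varepsilon)\le u_*-c\big)\ge c .$$

*Moreover, $|\mathbb Ew(t_\varepsilon)-\bar w(t_\varepsilon)|\ge c$ for at least one of the two initial values $w(0)=u_*\pm\varepsilon^{3/4}$.*

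In case (ii), no single current represents the population, and Eq. (3) can also mispredict the population average.

### Failure for all other neurons

**Theorem 4.** *If neither (C1) nor (C2) holds, there is a bounded periodic $\mu$ for which the hypothesis of Theorem 3(ii) is satisfied for all sufficiently small $\sigma>0$.*

In the main construction, the input brings the voltage just to $V_s$, so that a small difference in adaptation decides whether a spike occurs. The rest of the period favors the neuron that missed the spike. A slightly more adapted neuron then accumulates more adaptation drive, and adaptation acts as positive feedback.

Splitting implies $\mathbb E|w(t_\varepsilon)-\bar w(t_\varepsilon)|\ge c^2$. Theorems 1, 3 and 4 therefore give the classification.

**Corollary 5.** *The following are equivalent.*

1. *The neuron satisfies (C1) or (C2).*
2. *The input-independent bound of Theorem 1 holds.*
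3. *For every bounded periodic $\mu$, constant $\sigma>0$ and deterministic initial state, $\sup_{t\ge0}\mathbb E|w(t)-\bar w(t)|\to0$ as $\varepsilon\to0$.*

For the aEIF neuron of [1], $f$ is not affine and $f(V_s)-f(V_r)\approx57$ mV/ms. All three statements fail for this neuron, even when adaptation is purely spike-triggered.

Sometimes a constant input is enough. Put $L_0=L$ for the leaky model. For the exponential model with $V_r<V_T<V_s$, put

$$L_0=L-\Delta_T\log\frac{f(V_s)-f(V_T)}{f(V_r)-f(V_T)}.$$

**Proposition 6.** *For these two models, if $\beta<aL_0/g$, then for every sufficiently small $\sigma>0$ there is an $x$ with $H'(x)<0$.*

The parameters of [1] give $L_0\approx23.8$ mV. With $a=4$ nS, the condition becomes $b\tau_w<1.9$ pA s, approximately. It is met by purely subthreshold adaptation, but not by the default value of 8 pA s in [1].

### Recurrent networks

In a recurrent network the input moments are [1]

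$$\mu=\mu_{\rm ext}+JKr_d,\qquad\sigma^2=\sigma_{\rm ext}^2+J^2Kr_d, \tag{7}$$

where $r_d$ is the spike rate convolved with an exponential delay distribution.

Assume (C1) or (C2). Take a solution of Eqs. (1), (2) and (7) that satisfies the hypotheses of Corollary 2, with $\sigma_{\rm ext}\ge\sigma_0$. Drive Eq. (3) with the same moments, and let $\bar r_d$ be its delayed rate, with $\bar r_d(0)=r_d(0)$. Summing Corollary 2 against the delay kernel gives $\sup_t|r_d-\bar r_d|\le C\sqrt\varepsilon$. This solution of Eq. (3) is an exact solution of the recurrent Fokker-Planck model with external moments

$$\mu_{\rm ext}+JK(r_d-\bar r_d),\qquad\sigma_{\rm ext}^2+J^2K(r_d-\bar r_d).$$

The network activity is thus reproduced for all times, up to $O(\sqrt\varepsilon)$, by the Fokker-Planck model with an $O(\sqrt\varepsilon)$ change in its external input. No stability assumption is needed, so oscillatory and chaotic solutions are included.

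In the opposite direction, some steady states of the Fokker-Planck model have no counterpart with individual adaptation.

**Corollary 7.** *Let Eq. (3) have a steady state with input $(\mu_0,\sigma_0)$, $\sigma_0>0$, and current $u_*$, such that $H'(\mu_0-u_*)<0$. There is $c>0$ such that, for all small $\varepsilon$ and all constant inputs within $c$ of $(\mu_0,\sigma_0)$, every square integrable stationary solution of Eqs. (1) and (2) satisfies $\mathbb E|w-u_*|\ge c$.*

Such a state can be the only steady state that the reduced model predicts. For the leaky model, $g(\langle V\rangle_\infty-E_L)=x-Lr_\infty$. If coupling acts on the mean input only, the steady states therefore solve

$$\mu_{\rm ext}=aE_L+(1+a/g)\,x+(\beta-aL/g-JK)\,r_\infty(x,\sigma).$$

For $JK\le\beta-aL/g<0$, the right side increases strictly in $x$. By Proposition 6, at weak noise there is then an open interval of $\mu_{\rm ext}$ for which the unique steady state falls under Corollary 7.

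## Discussion

Within the class of neurons considered, we have characterized when slow adaptation justifies the adiabatic approximation for all inputs and all times. Either the error is $O(\tau_w^{-1/2})$ uniformly over mean inputs, or it fails to vanish for one fixed periodic input.

The failure results do not conflict with the simulations in [1]. They use weak noise and specially chosen inputs or adaptation parameters, and Theorem 3(ii) starts the population near an unstable value. They show that the accuracy of aEIF population models depends on the input and noise as well as on the separation of time scales. At constant input, Eq. (6) provides a check that needs no additional precomputation.

### Extensions

**Multiple populations.** Theorem 1 applies to each homogeneous population separately, whatever generates its input. The argument following Eq. (7) extends to finitely many populations by summing the coupling terms.

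**Noise level.** We do not determine, for a given aEIF neuron, the largest noise intensity at which some input causes splitting.

**Other modeling steps.** Refractory periods, conductance-based input and an infinite spike voltage are not covered. We take the diffusion and mean-field description as given, and we do not estimate the further error of reducing the Fokker-Planck model to a few differential equations.

### Related approaches

Averaging over spikes for slow adaptation goes back at least to [8] and was developed for noisy neurons in [9,10]. Steady-state corrections from the distribution of the adaptation current were computed in [11]. The closest earlier study is [5], which derives the first order closure for two-variable neurons and tests it numerically. Limitations of moment closures for synaptic variables were examined in [12]. An exact reduction is available for a special quadratic adaptation rule [13], and a two-dimensional mean-field equation with stochastic spiking has been analyzed without closure [14]. To our knowledge, neither an input-independent bound for all times nor a necessary and sufficient condition on the neuron has been given before.

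Several ingredients of our proofs are known. Monotone spike maps of leaky neurons, and their discontinuities where the voltage just touches threshold, appear in [15,16]. Bistability of single noise-free adaptive neurons is described in [17], and the balance between mean voltage and rate in the leaky model is used in [18]. Theorem 3 combines the Poisson equation method of stochastic approximation [19] with the logarithmic escape time from an unstable equilibrium [20]. The main new results are Theorems 1 and 4, whose conditions are exactly complementary.

## Methods

Constants $C$ may change from line to line and never depend on $\varepsilon$ or $t$. We write $x_+=\max(x,0)$, $\ell=\sup|f'|$ and $\gamma=g/2$. By the assumption on $f$, there is $c_0\ge0$ such that

$$f(V)-f(V')\le-\gamma(V-V')+c_0\qquad(V'\le V\le V_s). \tag{8}$$

### Pathwise comparison

A neuron *driven by* a continuous path $Z$ solves $dV=f(V)\,dt+dZ-L\,dN$. Since $f$ is Lipschitz, there is a unique right-continuous solution. Spikes cannot accumulate, because each one after the first requires a passage from $V_r$ to $V_s$.

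For two such neurons, put $y=V_1-V_2$, $\zeta=Z_1-Z_2$ and $D=R_1-R_2$. Then

$$dy=\big(f(V_1)-f(V_2)\big)\,dt+d\zeta-L\,d(N_1-N_2). \tag{9}$$

A neuron can fire only when its voltage is at least that of the other. Hence upward jumps of $y$ end at or below $L$, and downward jumps end at or above $-L$.

**Lemma 8.** *Let $s\le t$ and $c_1=L+c_0/\gamma$.*

*(a) For any two drives,*

$$y(t)\le c_1+e^{-\gamma(t-s)}y(s)_++\sup_{s\le s'\le t}\int_{s'}^te^{-\gamma(t-t')}\,d\zeta(t').$$

*(b) If (C1) or (C2) holds and $\zeta$ is nonincreasing on $[s,t]$, then*

$$D(t)-D(s)\le\beta\big(1+y(s)_+/L\big). \tag{10}$$

*Proof.* (a) While $y>L$ there are no upward jumps, and Eq. (8) gives $dy\le(-\gamma y+c_0)\,dt+d\zeta$. Integrate from the last time at which $y\le L$, or from $s$ if there is none.

(b) Both conditions imply $f(V)\le f(V-jL)$ for all integers $j\ge0$. Let $n(t')$ be the increment of $N_1-N_2$ on $(s,t']$, and put

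$$j(t')=\lceil y(s)_+/L\rceil-n(t').$$

We claim that $j\ge0$ and $V_1-jL\le V_2$ throughout $[s,t]$. Both hold at time $s$. Between spikes,

$$d(V_1-jL)\le f(V_1-jL)\,dt+dZ_2,$$

so the second inequality persists by scalar comparison. Spikes leave $y-jL$ unchanged. Finally, if $j=0$ then $V_1\le V_2$, so neuron 1 can fire only together with neuron 2. This proves the claim, and therefore

$$n(t)\le1+y(s)_+/L.$$

Under (C1), this is Eq. (10). Under (C2), Eq. (9) gives

$$D(t)-D(s)=\Big(\beta-\frac{aL}g\Big)n(t)+\frac ag\big(\zeta(t)-\zeta(s)+y(s)-y(t)\big).$$

While $y<-L$ we have $dy\ge d\zeta$. Since $\zeta$ is nonincreasing,

$$y(t)\ge\min\{y(s),-L\}+\zeta(t)-\zeta(s).$$

The factor multiplying $a/g$ is thus at most $L+y(s)_+$. As $\beta\ge aL/g$, Eq. (10) follows. ∎

### Fluctuations of the adaptation drive

**Lemma 9.** *Assume (C1) or (C2). Let a neuron be driven by $dZ=m(t)\,dt+\sigma(t)\,dB$, where $m$ is deterministic and locally integrable and $0\le\sigma\le\sigma_1$. Put $R^\circ=R-\mathbb ER$. For all $s\ge0$ and integers $n\ge1$,*

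$$\mathbb E\sup_{s\le t\le s+n}\big(R^\circ(t)-R^\circ(s)\big)^2\le Cn,$$

*where $C$ depends only on the neuron, $\sigma_1$ and $\operatorname{Var}V(0)$.*

*Proof.* Comparison with a noise-free neuron, through Lemma 8(a) and Eq. (9), shows that $R(t)$ is square integrable.

Let $V'$ be an independent copy of $V$. The mean input cancels in the difference $\zeta$ of their drives. Lemma 8(a), applied in both orders, and Doob's inequality for $\int_0^te^{\gamma t'}d\zeta(t')$ give

$$\mathbb E\sup_{t\le t'\le t+1}|V(t')-V'(t')|^2\le C\qquad(t\ge0). \tag{11}$$

The variable $F=R(s+n)-R(s)$ is a function of $n+1$ independent arguments: $V(s)$ and the Brownian increments on the $n$ unit intervals. By the Efron–Stein inequality [21], its variance is at most half the sum of the mean squared changes caused by resampling one argument at a time.

Resampling $V(s)$ causes a change bounded in $L^2$, by Eqs. (10) and (11). Now resample the noise on one unit interval, and let $\omega$ be the oscillation there of the resulting difference of drives. Then $\|\omega\|_2\le C$. On that interval, Lemma 8(a) gives $|y|\le C(1+\omega)$. Eq. (9) and $|f(V_1)-f(V_2)|\le\ell|y|$ give the same bound for the change in $D$. After that interval, $\zeta$ is constant, so Eq. (10), applied in both orders, bounds all further change by $C(1+\omega)$. Hence $\operatorname{Var}F\le Cn$.

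To obtain the supremum, let $h(t,v)$ be the expected drive on $(t,s+n]$ of a neuron started at $v$ at time $t$. By Eq. (10),

$$|h(t,v)-h(t,v')|\le\beta(1+|v-v'|/L).$$

The Markov property gives

$$R^\circ(t)-R^\circ(s)=\big(\mathbb E[F\mid\mathcal F_t]-\mathbb EF\big)-\big(h(t,V(t))-\mathbb Eh(t,V(t))\big).$$

The mean squared supremum of the first term is at most $4\operatorname{Var}F$ by Doob's inequality. That of the second is at most $Cn$, by Eq. (11) summed over the unit intervals. ∎

### Proof of Theorem 1

Let $\varepsilon\le\varepsilon_0=\min\{1,\gamma/2,\gamma L/(8\beta)\}$ and $\delta=w-\bar w$. Take $V$ as neuron 1 and $\bar V$ as neuron 2. Then $y(0)=0$, $d\zeta=-\delta\,dt$, and

$$d(e^{\varepsilon t}\delta)=\varepsilon e^{\varepsilon t}dD+dY,\qquad Y(t)=\varepsilon\int_0^te^{\varepsilon s}\,d\bar R^\circ(s).$$

Put $S(t)=\sup_{s\le t}e^{\varepsilon s}|\delta(s)|$ and $Y^*(t)=\sup_{s\le t}|Y(s)|$.

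Suppose $\delta(t)>0$, and let $s$ be the earliest time such that $\delta\ge0$ on $[s,t]$. Jumps of $\delta$ have size at most $\varepsilon\beta$, so either $s=0$ or $\delta(s)\le\varepsilon\beta$. For $s'\in[s,t]$, Lemma 8(a), started at time zero, gives

$$y(s')\le c_1+\int_0^se^{-\gamma(s'-t')}|\delta(t')|\,dt'\le c_1+\frac{2S(t)}\gamma\,e^{-\varepsilon s'}e^{-(\gamma-\varepsilon)(s'-s)}.$$

Eq. (10) applies on every interval $[s',t]$. Integrating by parts,

$$
\begin{aligned}
\int_{(s,t]}e^{\varepsilon s'}dD&=e^{\varepsilon s}\big(D(t)-D(s)\big)+\varepsilon\int_s^te^{\varepsilon s'}\big(D(t)-D(s')\big)\,ds'\\
&\le\beta\Big(1+\frac{c_1}L\Big)e^{\varepsilon t}+\frac{4\beta}{\gamma L}S(t).
\end{aligned}
$$

Consequently,

$$e^{\varepsilon t}\delta(t)\le|\delta(0)|+2Y^*(t)+\varepsilon\beta(2+c_1/L)e^{\varepsilon t}+\tfrac12S(t).$$

Exchanging the two neurons gives the same bound for $-\delta$. The right side is nondecreasing in $t$, so along every noise path

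$$|\delta(t)|\le2e^{-\varepsilon t}|\delta(0)|+4e^{-\varepsilon t}Y^*(t)+2\varepsilon\beta(2+c_1/L). \tag{12}$$

It remains to bound $Y^*$. Lemma 9 applies to $\bar V$, since its input $\mu-\bar w$ is deterministic. On the block $[j/\varepsilon,(j+1)/\varepsilon]$, integration by parts gives

$$\sup|Y-Y(j/\varepsilon)|\le2\varepsilon e^{j+1}\sup|\bar R^\circ-\bar R^\circ(j/\varepsilon)|.$$

The right side has $L^2$ norm at most $Ce^j\sqrt\varepsilon$. Summing over $j\le\varepsilon t$ yields $\|Y^*(t)\|_2\le Ce^{\varepsilon t}\sqrt\varepsilon$. Eq. (12) now implies Eq. (4). ∎

### Estimates for bounded input

In this section neither (C1) nor (C2) is assumed, except in the proof of Corollary 2. Put $U=(V_r-V)_+$ and $\Lambda(v)=1+(V_r-v)_+$.

**Lemma 10.** *Let $|\mu|\le M$, $\sigma\le\sigma_1$ and $\varepsilon\le1$, and put $m_0=1+\mathbb EV(0)^2+\mathbb Ew(0)^2$. Then $\mathbb E(V^2+w^2)\le Cm_0$ at all times, and its upper limit as $t\to\infty$ is at most $C$. The spike count in an interval of length $T$ has second moment at most $Cm_0(1+T)^2$. The same holds for Eq. (3), and for a neuron without adaptation current.*

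*Proof.* Choose a nondecreasing $C^2$ function $\varphi$ that equals $V$ on $[V_r,V_s]$ and is constant below $V_r-1$. Itô's formula gives

$$L\,dN=-d\varphi(V)+\big(O(1)-\varphi'(V)w\big)\,dt+\sigma\varphi'(V)\,dB. \tag{13}$$

Thus $z=w+\varepsilon\beta\varphi(V)/L$ is continuous. Its noise coefficient is $O(\varepsilon)$, and for $z\ge0$ its drift is at most $\varepsilon(C-z)$, because $V\le V_s$. It follows that

$$\mathbb Ez_+(t)^2\le e^{-\varepsilon t}\,\mathbb Ez_+(0)^2+C.$$

Resets do not change $U$. Eq. (8) and Itô's formula give

$$\mathbb EU(t)^2\le e^{-\gamma t}\,\mathbb EU(0)^2+C\int_0^te^{-\gamma(t-s)}\big(1+\mathbb Ew_+(s)^2\big)\,ds. \tag{14}$$

This bounds $V$. The negative part of $w$ is bounded using

$$w(t)\ge e^{-\varepsilon t}w(0)+\varepsilon a\int_0^te^{-\varepsilon(t-s)}V(s)\,ds.$$

The bound on spike counts follows from Eq. (13). For Eq. (3), use $z=\bar w+\varepsilon\beta\,\mathbb E\varphi(\bar V)/L$. ∎

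**Lemma 11.** *On an interval of fixed length $T$, let $V_1$ be a neuron without adaptation current, with deterministic input bounded by $M$ and $0<\sigma_0\le\sigma\le\sigma_1$.*

*(a) Let $V_2$ have the same initial value and receive an additional adapted current $\delta(t)$. For every functional $F$ of the path,*

$$|\mathbb EF(V_1)-\mathbb EF(V_2)|\le\frac1{\sigma_0}\big(\mathbb EF(V_1)^2+\mathbb EF(V_2)^2\big)^{1/2}\Big(\mathbb E\int\delta^2dt\Big)^{1/2}.$$

*(b) The transition kernel $P$ of $V_1$ contracts signed measures of total mass zero by a factor $\theta<1$, in a norm equivalent to $\int\Lambda\,d|\nu|$. The norm and $\theta$ depend only on the neuron and on $T,M,\sigma_0,\sigma_1$.*

*Proof.* (a) The law of a Brownian motion with adapted drift $\delta/\sigma$ has relative entropy at most $\frac12\mathbb E\int(\delta/\sigma)^2dt$ with respect to Wiener measure [22]. We apply this conditionally on the initial data. The bound passes to the laws $Q_1,Q_2$ of the voltage paths, and relative entropy dominates $\int(\sqrt{dQ_1}-\sqrt{dQ_2})^2$. The Cauchy–Schwarz inequality gives the claim.

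(b) We use Harris' theorem in the form of [23]. Suppose that $P\Lambda\le\vartheta\Lambda+C_0$ with $\vartheta<1$. Suppose also that $P(v,\cdot)\ge\alpha\nu$ on $\{\Lambda\le C_1\}$, for a probability measure $\nu$, some $\alpha>0$ and some $C_1>2C_0/(1-\vartheta)$. Then the stated contraction holds, with constants depending only on $\vartheta,C_0,C_1,\alpha$.

The first hypothesis follows from Eq. (14). For the second, start in $\{\Lambda\le C_1\}$. The drift is bounded below, so the neuron fires before time $T/2$ with probability bounded below. After the reset, consider the diffusion killed on leaving $(V_r-1,V_s)$. Its coefficients are bounded and its noise is nondegenerate. By the interior lower bound for Green's functions [24], its density at time $T$ is bounded below near $V_r$, uniformly over the reset time and the admissible inputs. ∎

For bounded input and noise bounded away from zero, these lemmas also give a unique solution of Eq. (3). Lemma 11(a) makes the Picard iteration for $\bar w$ contract on short intervals, and Lemma 10 excludes blow-up.

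*Proof of Corollary 2.* By Lemma 10, $\bar w$ is bounded. Let $P_k$ be the kernel of $\bar V$ on $[k,k+1]$, and let $\nu_k,\bar\nu_k$ be the laws of $V(k),\bar V(k)$. Theorem 1 and Lemmas 10 and 11(a) give $\|\nu_{k+1}-\nu_kP_k\|\le C\sqrt\varepsilon$, in the norm of Lemma 11(b). Hence

$$\|\nu_{k+1}-\bar\nu_{k+1}\|\le\theta\|\nu_k-\bar\nu_k\|+C\sqrt\varepsilon,$$

and $\sup_k\|\nu_k-\bar\nu_k\|\le C\sqrt\varepsilon$.

For a time bin inside $[k,k+2]$, apply Lemma 11(a) once more, with $F$ the spike count in the bin. The expected count of $\bar V$ started at $v$ is at most $C\Lambda(v)$, so replacing $\nu_k$ by $\bar\nu_k$ also costs at most $C\sqrt\varepsilon$. ∎

### Averaging over one period

Let $\mu$ be bounded and $T$-periodic, and let $\sigma>0$ be constant. For a frozen current $u$ in a compact interval $\mathcal I$, let $P_u$ be the one-period kernel. Let $q_u(v)$ be the expected drive over one period starting from $v$.

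By Lemma 11(b), $P_u$ has a unique invariant law $\pi_u$. The limit in Eq. (5) therefore exists, and $TA(u)=\pi_u(q_u)$. By Lemma 11(a), both $P_u$ and $q_u$ are Lipschitz in $u$ on the space of functions with norm $\sup|\psi|/\Lambda$.

On this space modulo constants, $P_u$ is a uniform contraction in an equivalent norm. The Poisson equation

$$\chi_u-P_u\chi_u=q_u-TA(u),\qquad\chi_u(V_r)=0,$$

thus has a solution that is bounded and Lipschitz in $u\in\mathcal I$. In particular, $A$ is locally Lipschitz.

Write $w_n=w(nT)$, $v_n=V(nT)$ and $\Lambda_n=\Lambda(v_n)$. Let $\mathbb E_n$ denote conditional expectation at time $nT$, and let $[u]$ be the point of $\mathcal I$ nearest to $u$. Define

$$\hat w_n=w_n+\varepsilon\chi_{[w_n]}(v_n),\qquad\xi_{n+1}=\mathbf 1_{\{w_n\in\mathcal I\}}\big(\hat w_{n+1}-\hat w_n-\varepsilon TG(w_n)\big).$$

**Lemma 12.** *We have*

$$|\hat w_n-w_n|\le C\varepsilon\Lambda_n,\qquad|\mathbb E_n\xi_{n+1}|\le C\varepsilon^2\Lambda_n^2,\qquad\mathbb E_n\xi_{n+1}^2\le C\varepsilon^2\Lambda_n^2.$$

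*For Eq. (3), use the correction $\varepsilon\,\mathbb E\chi_{[\bar w_n]}(\bar v_n)$. It is $O(\varepsilon)$, and the corresponding deterministic $\xi_n$ are $O(\varepsilon^2)$.*

*Proof.* Let $w_n\in\mathcal I$. By Lemma 10, the largest change of $w$ within the period has conditional $L^2$ norm at most $C\varepsilon\Lambda_n$. Together with the bounds on $\chi$, this gives the first and third estimates.

Let $F$ be the drive accumulated in the period plus $\chi_{w_n}(v_{n+1})$. Eq. (2) and the Lipschitz bound on $\chi$ give

$$\mathbb E_n(\hat w_{n+1}-\hat w_n)=\varepsilon\big(\mathbb E_nF-\chi_{w_n}(v_n)-Tw_n\big)+O(\varepsilon^2\Lambda_n^2).$$

Lemma 11(a) compares the period with one in which the current is frozen at $w_n$:

$$\mathbb E_nF=(q_{w_n}+P_{w_n}\chi_{w_n})(v_n)+O(\varepsilon\Lambda_n^2).$$

The Poisson equation now gives the second estimate. For Eq. (3), repeat the calculation with unconditional expectations. ∎

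Consider any $n$ consecutive periods. Let $\mathcal E$ be the largest absolute value, over those periods, of the partial sums of $\xi$, the corrections $\hat w_k-w_k$ and the steps $w_{k+1}-w_k$. Lemmas 10 and 12 and Doob's inequality give

$$\mathbb E\,\mathcal E\le C(\varepsilon\sqrt n+\varepsilon^2n). \tag{15}$$

The same bound holds deterministically for $\bar w$.

### Proof of Theorem 3

**Part (i).** Eq. (13) bounds $A(u)$ above for $u\ge0$, and Eq. (14) bounds it below for $u\le0$. Hence $G$ has a zero. As $G$ is strictly decreasing, this zero attracts bounded sets uniformly under the flow $\dot u=G(u)$.

Fix $S$. By Eq. (15) and Gronwall's inequality, $w$ follows this flow in the slow time $\varepsilon t$ on any window of length at most $S/\varepsilon$ that starts at a multiple of $T$. The error tends to zero in probability. This is uniform in the position of the window, because Lemma 10 makes its initial states tight. The same holds for $\bar w$.

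For $t\le S/\varepsilon$, the two currents follow the same orbit. For later $t$, use the preceding window. If $S$ is large, both currents are then close to the zero of $G$, with probability close to one. Letting $\varepsilon\to0$ and then $S\to\infty$ gives convergence in probability, uniformly in $t$. The second moment bound turns this into convergence in mean.

**Part (ii): the unstable value.** The locally Lipschitz function $G$ has a positive derivative at some point $u_0$. Add $A(u_0)-u_0$ to $\mu$, and put $u_*=A(u_0)$. For the new input, $G(u_*)=0$ and $G'(u_*)>0$. There are therefore $\lambda,\rho>0$ such that

$$\frac{TG(u_*+x)}x\ge\lambda\qquad(0<|x|\le\rho).$$

Take $\mathcal I=[u_*-\rho,u_*+\rho]$, and set

$$x_n=w_n-u_*,\qquad n_*=\lceil(\lambda\varepsilon)^{-1}\log(1/\varepsilon)\rceil,\qquad t_\varepsilon=n_*T.$$

**Escape.** While $x_n\in[0,\rho]$, Lemma 12 gives

$$\hat w_{n+1}-u_*\ge(1+\lambda\varepsilon)(\hat w_n-u_*)+\xi_{n+1}-C\varepsilon^2\Lambda_n.$$

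Put $p_n=(1+\lambda\varepsilon)^{-n}$. Up to and including the first exit from $[0,\rho]$, we obtain $p_nx_n\ge x_0-\Theta$, where

$$\Theta=\sup_n\Big|\sum_{k=1}^np_k\xi_k\Big|+C\varepsilon^2\sum_{k\ge0}p_k\Lambda_k+C\varepsilon\Big(\sum_{k\ge0}p_k^2\Lambda_k^2\Big)^{1/2}.$$

Since $\sum p_k=O(1/\varepsilon)$, Lemma 12 and Doob's inequality give $\mathbb E\Theta\le C\sqrt\varepsilon$. Choose $\kappa>1$ so that $\Theta\le(\kappa-1)\sqrt\varepsilon$ with probability at least $3/4$. On this event, a sequence with $\kappa\sqrt\varepsilon\le x_0\le\rho$ exceeds $\rho$ before step $n_*$.

A subsequent return below $\rho/2$ must cross a region where $G\ge0$. This requires $\mathcal E\ge\rho/10$ on the first $n_*$ periods, which has vanishing probability by Eq. (15). For small $\varepsilon$, therefore,

$$\mathbb P(x_{n_*}\ge\rho/2)\ge\tfrac12\qquad\text{if }\kappa\sqrt\varepsilon\le x_0\le\rho. \tag{16}$$

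The mirror statement holds for negative $x_0$.

For Eq. (3), the same argument applies with a deterministic error $\Theta=O(\varepsilon)$. The solution started at $u_*+\varepsilon^{3/4}$ therefore ends at or above $u_*+\rho/2$. The one started at $u_*-\varepsilon^{3/4}$ ends at or below $u_*-\rho/2$.

**Changing the initial current.** Let $(V,w)$ solve Eqs. (1) and (2). Then $(V,w+he^{-\varepsilon t})$ solves them with initial current $w(0)+h$ and with $dB$ replaced by $dB+(h/\sigma)e^{-\varepsilon t}dt$. By the Cameron–Martin theorem, there is a density $\mathcal Z$ such that, for measurable $\psi$ of at most linear growth,

$$\mathbb E_{w(0)+h}\,\psi(w(t))=\mathbb E_{w(0)}\big[\mathcal Z\,\psi(w(t)+he^{-\varepsilon t})\big],\qquad\mathbb E\mathcal Z^2\le e^{h^2/(2\varepsilon\sigma^2)}. \tag{17}$$

For $|x_0|\le\kappa\sqrt\varepsilon$, take $h=\pm\kappa\sqrt\varepsilon-x_0$. Eqs. (16) and (17) and the Cauchy–Schwarz inequality give, for both signs,

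$$\mathbb P(\pm x_{n_*}\ge\rho/3)\ge\tfrac14e^{-2\kappa^2/\sigma^2}. \tag{18}$$

This proves splitting.

Finally, compare the initial currents $u_*\pm\varepsilon^{3/4}$. Here $\|\mathcal Z-1\|_2=O(\varepsilon^{1/4})$. By Eq. (17) and Lemma 10, the two values of $\mathbb Ew(t_\varepsilon)$ differ by $O(\varepsilon^{1/4})$. The two values of $\bar w(t_\varepsilon)$ differ by at least $\rho$. One of the two errors is therefore at least $\rho/3$. ∎

### Constant input

The stationary voltage density at net input $x$ is given by the classical formula

$$p(V)=\frac{2r_\infty}{\sigma^2}\int_{\max(V,V_r)}^{V_s}\exp\Big(-\frac2{\sigma^2}\int_V^z\big(f(v)+x\big)\,dv\Big)\,dz, \tag{19}$$

where $r_\infty$ is fixed by normalization. In particular, $r_\infty$ and $\langle V\rangle_\infty$ are smooth in $(x,\sigma)$ for $\sigma>0$.

*Proof of Proposition 6.* For the leaky model, set $V_T=V_s$ and $\Delta_T=0$. In both models, $f$ is minimal at $V_T$, and

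$$g(V_T-V)=f(V)-f(V_T)-\Delta_Tf'(V).$$

Let $\iota=x+f(V_T)>0$. As $\sigma\to0$, dominated convergence in Eq. (19) gives

$$r_\infty\to r_0=\Big(\int_{V_r}^{V_s}\frac{dV}{f+x}\Big)^{-1},\qquad\langle V\rangle_\infty\to r_0\int_{V_r}^{V_s}\frac{V\,dV}{f+x}.$$

By the identity above, the limit of $H$ is

$$H_0=aV_T-f(V_T)+\Big(1+\frac ag\Big)\iota+r_0\Big(\beta-\frac{aL_\iota}g\Big),\qquad L_\iota=L-\Delta_T\log\frac{f(V_s)+x}{f(V_r)+x}.$$

As $\iota\downarrow0$, we have $L_\iota\to L_0$ and $r_0\to0$. Also,

$$\frac\iota{r_0}=\int_{V_r}^{V_s}\frac{\iota\,dV}{f-f(V_T)+\iota}\to0.$$

If $\beta<aL_0/g$, then $H_0$ lies strictly below its limit at $\iota=0$ for all small $\iota>0$. So there are $0<\iota_1<\iota_2$ with $H_0(\iota_1)>H_0(\iota_2)$. This inequality persists for small $\sigma$, and the mean value theorem gives the claim. ∎

*Proof of Corollary 7.* By smoothness, the unstable zero of $G$ persists for nearby inputs, depends continuously on them, and admits common constants $\lambda,\rho$. Measure $x=w-u_*$ from this perturbed zero. By Lemma 10, the second moments of square integrable stationary solutions are bounded uniformly in $\varepsilon$.

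If $\mathbb P(|x_0|\ge\rho/3)<1/4$, then with probability at least $1/2$ both $|x_0|<\rho/3$ and $\Lambda_0\le C$ hold. From each such initial state, Eq. (16), its mirror image or Eq. (18) bounds $\mathbb P(|x_{n_*}|\ge\rho/3)$ below by a common positive constant. By stationarity, $\mathbb P(|x_0|\ge\rho/3)$ is therefore bounded below in either case. Restricting the inputs so that the zero moves by less than $\rho/6$ completes the proof. ∎

### Proof of Theorem 4

If $f$ is affine, the hypothesis means $\beta<aL/g$, and Proposition 6 supplies a constant input. Two cases remain: $a=0$ with (C1) violated, and $a>0$ with $f$ not affine.

**Two neurons after a marginal spike.** Consider two noise-free neurons with the same input and no adaptation current. Neuron 1 is at $V_s$ and is taken to have just missed a spike. Neuron 2 has just fired and is at $V_r$. Thus $y=L$ and $D=-\beta$. We steer this pair to $D>0$ using two operations.

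A *shift* adds the same charge to both neurons instantaneously, with a reset whenever one of them crosses $V_s$. A *hold at* $v<V_s$ shifts the upper neuron to $v$ and keeps it there with the input $-f(v)$. During a hold, the distance $z=|y|$ obeys

$$\dot z=-\Gamma(v,z)\,z,\qquad\Gamma(v,z)=\frac{f(v-z)-f(v)}z.$$

*Case $a=0$.* There is $v<V_s$ with $\Gamma(v,L)<0$. Hold at $v$ until $y=L+2h$, for a small $h>0$. Then shift upward by $V_s-v+L+h$. Neuron 1 fires twice, whereas neuron 2 stops at $V_s-h$. Now $D=\beta>0$.

*Case $a>0$.* The continuous function $\Gamma(\cdot,L/2)$ tends to $g$ at $-\infty$. It is not constant: otherwise $f(V)+gV$ would be periodic with derivative tending to zero, and $f$ would be affine. There are therefore $v_1,v_2<V_s$ and $0<h<L/4$ such that

$$0<\Gamma(v_1,z)<\Gamma(v_2,z)\qquad(|z-L/2|\le h).$$

First hold at a very negative voltage, where $\Gamma\ge\gamma$, until $y=L/2+h$. Then repeat the following cycle.

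1. Hold at $v_1$ until the distance is $L/2-h$.
2. Shift upward by $V_s-v_1+L/4$. Only neuron 1 fires, and neuron 2 is now above it by $L/2+h$.
3. Hold at $v_2$ until the distance is $L/2-h$.
4. Shift upward by $V_s-v_2+L/4$. Only neuron 2 fires, and again $y=L/2+h$.

The two spikes cancel in $D$, so each cycle increases $D$ by

$$a\int_{L/2-h}^{L/2+h}\Big(\frac1{\Gamma(v_1,z)}-\frac1{\Gamma(v_2,z)}\Big)\,dz>0.$$

After finitely many cycles, $D>0$ and $y>0$.

In both cases, replace each shift by a short constant pulse of the same charge. As the pulses shorten, the final voltages and drives converge to those above. Fix a pulse duration for which the strict inequalities persist. The first pulse points downward. Every spike is *transversal*, meaning that the drift at $V_s$ is strictly positive near the spike time. Call the final difference of drives $D_0>0$.

**The periodic input.** Choose $v_0<V_r-1$ so negative that

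$$\frac{f(V)-f(v)}{V-v}\le-\gamma\qquad(v\le v_0+1,\ V\le V_s,\ V\ne v). \tag{20}$$

One period of $\mu$ has three parts:

- A ramp of unit duration, along which a noise-free neuron moves linearly from $v_0$ to $V_s$.
- The pulses and holds constructed above.
- A rest phase of duration $T_0$, with $\mu=-f(v_0)$.

The bound on $\mu$ does not depend on $T_0$, and the period is $T=T_0+O(1)$.

Put $\eta=T_0^{-2}$, and freeze the adaptation current at $u=\pm\eta$. The corresponding rest voltages $v_\pm$ solve $f(v_\pm)=f(v_0)\pm\eta$. They satisfy $v_+<v_0<v_-$ and $\eta/\ell\le|v_\pm-v_0|\le\eta/\gamma$. For large $T_0$, the intervals $I_\pm=[v_\pm-\eta^2,v_\pm+\eta^2]$ lie on opposite sides of $v_0$.

A noise-free neuron with $u=\eta$ that starts in $I_+$ stays strictly below the ramp and misses the spike. As $T_0\to\infty$, it then follows neuron 1 through the pulses. A neuron with $u=-\eta$ that starts in $I_-$ fires transversally just before the ramp ends, and then follows neuron 2. Neither fires during the rest phase.

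During the rest phase, Eq. (20) gives $|V-v_\pm|\le Ce^{-\gamma t}$, while $T_0|v_+-v_-|\to0$. The difference of the two voltage integrals therefore converges to $\int_0^\infty y\,dt$, computed for the reference pair at rest. This is nonnegative when $a>0$, and irrelevant when $a=0$. For large $T_0$, the noise-free one-period drives $q^0_u$ thus satisfy

$$q^0_\eta(v)-q^0_{-\eta}(v')\ge\tfrac34D_0\qquad(v\in I_+,\ v'\in I_-). \tag{21}$$

**Adding noise.** Transversal spike times depend continuously on the initial voltage and on the driving path in the supremum norm. Together with Lemma 10, this shows that $q_{\pm\eta}\to q^0_{\pm\eta}$ uniformly on $I_\pm$ as $\sigma\to0$, for fixed large $T_0$.

Under the periodic stationary law, Lemma 10 bounds the second moment of $V$ independently of $T_0$ and of $\sigma\le1$. It also gives $\pi_{\pm\eta}(q_{\pm\eta}^2)\le CT^2$. In the rest phase, resets decrease $(V-v_\pm)^2$. Itô's formula, Eq. (20) and Chebyshev's inequality then yield

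$$\pi_{\pm\eta}(I_\pm^c)\le C\eta^{-4}\big(e^{-2\gamma T_0}+\sigma^2\big).$$

Integrate $q_\eta(v)-q_{-\eta}(v')$ against $\pi_\eta\otimes\pi_{-\eta}$. By the Cauchy–Schwarz inequality, the complement of $I_+\times I_-$ contributes at most $CT\eta^{-2}(e^{-\gamma T_0}+\sigma)$ in absolute value. Choosing $T_0$ large and then $\sigma$ sufficiently small, Eq. (21) gives

$$T\big(A(\eta)-A(-\eta)\big)\ge\tfrac12D_0>2\eta T.$$

Hence $G(\eta)>G(-\eta)$, which is the hypothesis of Theorem 3(ii). ∎
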